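\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\begin{document}
\title[Limits of adjoint-based inverse design for fragmentation]{Limits of the adjoint-based gradient method for inverse design in a multiple fragmentation model}
\author{Claude}
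\date{Autonomous unpublished manuscript}

\begin{abstract}
Das recently proposed to reconstruct the initial datum of the linear fragmentation equation by minimizing an $L^2$ terminal cost with an adjoint-based gradient method. We determine how far this approach can go for the daughter distributions $px^{p-2}y^{1-p}$, $3/2<p\le2$, and for positive, continuous, nondecreasing, unbounded rates $S$ with $\int_0^1S(x)\dd x/x<\infty$. If $S(x)\sim\ell\log x$, there is an explicit critical value $\gamma_p$ of $\ell T$, where $T$ is the final time and $\gamma_2\approx0.819$. Below it the solution map is closable in $L^2$. Above it the graph of the solution map is dense: every target can be approximated from arbitrarily small signed initial data, and the cost has no $L^2$ gradient unless the residual is zero. If $\int_1^\infty\mathrm{d}x/(xS(x))<\infty$, the targets that can be approximated in this way form a space whose dimension is the number of integers $k\ge0$ with $xS^{-k}\notin L^2(1,\infty)$. For these rates optimal designs need not exist, contrary to the existence theorem stated by Das, and we identify the correct relaxed problem. Finally, we study the exact gradient iteration on a truncated size interval whose length tends to infinity. When the graph is dense, a fixed total step length drives the cost to zero while the iterate tends to the initial guess. In the other cases above, the iteration recovers the initial datum from exact data as the total step length grows.
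\end{abstract}

\maketitle

\section{Introduction}
In grinding, emulsification and polymer degradation, one often wishes to know which initial size distribution leads to a prescribed product. When breakage is the only mechanism, the number density $f(x,t)$ of particles of size $x>0$ solves
\begin{align}\label{eq:frag}
\partial_tf=\A f,\qquad \A f(x):=\int_x^\infty b(x,y)S(y)f(y)\dd y-S(x)f(x),\qquad f(\cdot,0)=f_0.
\end{align}
Here $S$ is the fragmentation rate and $b(\cdot,y)$ is the distribution of the daughters of a particle of size $y$. Given a time $T>0$ and a target $f^*$, Das \cite{Das} considers the cost
\begin{align}\label{eq:J}
J(f_0)=\frac12\int_0^\infty\big(f(x,T)-f^*(x)\big)^2\dd x
\end{align}
and, for fixed $M>0$ and $r\ge1$, the admissible set
\[
\Uad=\Big\{f_0:\ 0\le f_0\le M,\ \int_0^\infty(1+x^r)f_0(x)\dd x<\infty\Big\}.
\]
The hypotheses of \cite{Das} are $S(x)\le S_0x^\alpha$ with $0\le\alpha\le r-1$, and $xb(x,y)\le\bar b$. Theorem 3.1 there asserts that $J$ attains its infimum on $\Uad$. The design is computed by the unconstrained iteration $f_0^{k+1}=f_0^k-\varepsilon\varphi^k(\cdot,0)$ on a truncated interval $(0,R)$. The function $\varphi^k$ solves the adjoint equation with the current residual as terminal value.

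Most of the theory of \eqref{eq:frag} is set in weighted $L^1$ spaces; see \cite{BLL}. Explicit solutions for power-law coefficients go back to Ziff and McGrady \cite{ZM,MZ}, and separable kernels were analyzed through their resolvents by Banasiak \cite{Ban04}. It is also well known that mass can enter from infinite size when the rate grows like a power. This appears in the non-uniqueness of solutions \cite{AB,Ban02}, in the self-similar solutions \cite{EMR}, and in fragmentation processes with a large initial mass \cite{Haas}. Work on inverse problems has concentrated on recovering $S$ and $b$ \cite{DET1,DET2}. Sartor \cite{Sartor} proves the existence of optimal controls in a weighted $L^1$ setting, for a scalar control that multiplies a coagulation term. We are not aware of an earlier analysis of the closure of the solution map in $L^2$.

This closure matters because a distribution of very large particles can have a large mass and a small $L^2$ norm. We are thus led to ask: \emph{which final states can be approximated from initial data that are arbitrarily small in $L^2$?} We call them \emph{free} states. It is natural to expect the self-similar profile to be free. We show that there can be many more free states, that their number is not monotone in the growth of $S$, and that for some rates covered by \cite{Das} every state is free.

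\subsection{Contributions and organization of the work}
Throughout, we make the following assumptions.
\begin{enumerate}
\item[$A_1$.] $b(x,y)=px^{p-2}y^{1-p}$ for $0<x<y$, where $3/2<p\le2$.
\item[$A_2$.] $S:(0,\infty)\to(0,\infty)$ is continuous, nondecreasing and unbounded, and $\int_0^1S(x)\dd x/x<\infty$.
\end{enumerate}
Both numerical tests of \cite{Das} use $p=2$. The condition $p>3/2$ says that $b(\cdot,y)\in L^2$. We call $S$ \emph{slow} if $\int_1^\infty\mathrm{d}x/(xS(x))=\infty$, and \emph{fast} otherwise. Define
\begin{gather}
\gamma_p:=-p\log\cos\theta,\quad\text{where }\theta\in(0,\pi/2)\text{ solves }\ \theta\cot\theta=\frac3{2p},\label{eq:gamma}\\
d:=\#\big\{k\in\{0,1,2,\dots\}:\ xS(x)^{-k}\notin L^2(1,\infty)\big\}\in\{1,2,\dots,\infty\}.\label{eq:d}
\end{gather}
Our results are summarized below. The precise meaning of the last column is given in Theorem~\ref{th:grad}.
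\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Rate & Free states & Gradient iteration\\ \hline
slow, $S(x)/\log x\to\ell$, $\ \ell T<\gamma_p$ & $\{0\}$ & recovers the datum\\
slow, $S(x)/\log x\to\ell$, $\ \gamma_p<\ell T\le\infty$ & all of $L^2$ & returns the guess\\
fast, $d=\infty$ & all of $L^2$ & returns the guess\\
fast, $d<\infty$ & dimension $d$ & recovers the datum\\ \hline
\end{tabular}
\end{center}
We do not treat the case $\ell T=\gamma_p$, or slow rates for which $S(x)/\log x$ has no limit.
\begin{itemize}
\item Section~\ref{S2} represents the forward and adjoint solutions and proves that an associated integral transform is injective.
\item Section~\ref{S3} establishes the critical value $\gamma_p$ for slow rates.
\item Section~\ref{S4} computes the free states for fast rates. It also determines exactly when $J$ has a minimizer in $\Uad$ for these rates, and shows that \cite[Theorem 3.1]{Das} is false as stated.
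\item Section~\ref{S5} draws the consequences for gradient descent. These include, for fast rates and constant steps, a lower bound of order $R^3$ on the number of iterations.
\item Section~\ref{S6} applies the results to the two test problems of \cite{Das} and to logarithmic rates.
\end{itemize}

\section{Representation of the forward and adjoint solutions}\label{S2}
Let $H=L^2(0,\infty)$, with norm $\|\cdot\|$ and bilinear pairing $\langle f,g\rangle=\int fg$. Data are real, and we complexify when a complex parameter occurs. We regard $H_R=L^2(0,R)$ as a subspace of $H$ and put
\[
\D:=\bigcup_{R>0}H_R,\qquad Y:=\Big\{f\in H:\ \|f\|_Y:=\|f\|+\int_0^\infty x|f(x)|\dd x<\infty\Big\}.
\]
Since $p>3/2$, Minkowski's inequality shows that the Hardy operator
\begin{align}\label{eq:hardy}
f\mapsto x^{p-2}\int_x^\infty y^{1-p}f(y)\dd y=\int_1^\infty\sigma^{1-p}f(\sigma x)\dd\sigma
\end{align}
is bounded on $H$. Hence $\A$ is bounded on each $H_R$, and $E_z:=e^{z\A}$ is defined on $\D$ for all $z\in\mathbb C$. It preserves positivity for $z\ge0$, because $\A+S(R)$ does so on $H_R$.

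The adjoint of $\A$ on $H_R$ is
\[
\A'g(y)=pS(y)y^{1-p}\int_0^yx^{p-2}g(x)\dd x-S(y)g(y).
\]
This formula involves only sizes below $y$. So, for $g\in H$, the function $E_t^*g:=e^{t\A'}g$ is defined on $(0,\infty)$, is square integrable on every $(0,R)$, and satisfies $\langle E_tf,g\rangle=\langle f,E_t^*g\rangle$ for $f\in\D$. If $g$ is the residual, the adjoint state of \cite{Das} is $\varphi(\cdot,t)=E^*_{T-t}g$.

\subsection{A priori estimate and free states}
\begin{Lemma}\label{lem:apriori}
Let $g\in H$ and $c(t,y):=\int_0^yx^{p-2}E_t^*g(x)\dd x$. There is a constant $C=C(p,S,T)$ such that, for $0\le t\le T$,
\begin{align}\label{eq:apriori}
|c(t,y)|\le C\|g\|y^p\quad(y\ge1),\qquad\qquad\|E_tf\|\le C\|f\|_Y\quad(f\in\D).
\end{align}
\end{Lemma}
\begin{proof}
Put $\bar c(y)=\max_{0\le t\le T}|c(t,y)|$. Duhamel's formula gives
\begin{align}\label{eq:duhamel}
\big|E_t^*g(y)-e^{-tS(y)}g(y)\big|=py^{1-p}\Big|\int_0^tS(y)e^{-(t-s)S(y)}c(s,y)\dd s\Big|\le py^{1-p}\bar c(y).
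\end{align}
Therefore $\bar c(y)\le\bar c(1)+\int_1^y\big(x^{p-2}|g(x)|+p\bar c(x)/x\big)\dd x$. Since $E_t^*$ is bounded on $H_1$, Gronwall's inequality yields
\[
\bar c(y)\le y^p\Big(\bar c(1)+\int_1^\infty x^{-2}|g(x)|\dd x\Big)\le C\|g\|y^p.
\]
The right side of \eqref{eq:duhamel} is thus at most $C\|g\|y$ for $y\ge1$. The second estimate follows by duality.
\end{proof}

Consequently $E_tf:=\lim_{n\to\infty}E_t(f\one_{(0,n)})$ defines a bounded map $Y\to H$, and $E_tf\to f$ in $H$ as $t\downarrow0$. These truncations are the approximations used to construct the solution in \cite{Das}. Since $\Uad\subset Y$, the cost \eqref{eq:J} equals $\frac12\|E_Tf_0-f^*\|^2$.

\begin{defn}
Let $\C_T$ be the closure of the graph $\{(f,E_Tf):f\in\D\}$ in $H\times H$. Put
\[
\N_T:=\{h:(0,h)\in\C_T\},\qquad\K_T:=\{f:(f,0)\in\C_T\},\qquad\G_T:=\{g\in H:E_T^*g\in H\}.
\]
The elements of $\N_T$ are the \emph{free states}.
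\end{defn}
Thus $E_T$ is closable if and only if $\N_T=\{0\}$. The derivative of $J$ along $\D$ is represented by an element of $H$ if and only if the residual belongs to $\G_T$. The orthogonal complement of the graph is $\{(E_T^*g,-g):g\in\G_T\}$, so that
\begin{align}\label{eq:dual}
\N_T=\G_T^\perp,\qquad\K_T=(E_T^*\G_T)^\perp,\qquad\C_T=H\times H\iff\G_T=\{0\}.
\end{align}

\subsection{The resolvent}
For $\lambda\notin[-S(x),0]$ set
\begin{gather*}
W_\lambda(x):=\exp\int_0^x\frac{pS(\xi)}{\lambda+S(\xi)}\frac{\mathrm{d}\xi}\xi,\\
u_\lambda(x):=\frac{x^{p-2}}{(\lambda+S(x))W_\lambda(x)},\qquad v_\lambda(x):=\frac{pS(x)x^{1-p}W_\lambda(x)}{\lambda+S(x)}.
\end{gather*}
We shall often use the identity
\begin{align}\label{eq:L}
W_\lambda(x)=W_\lambda(1)\,x^pe^{-L_\lambda(1,x)},\qquad\text{where}\quad L_\lambda(x,y):=\int_x^y\frac{p\lambda}{\lambda+S(\xi)}\frac{\mathrm{d}\xi}\xi.
\end{align}
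As usual for separable kernels \cite{Ban04}, the resolvent equation reduces to an ordinary differential equation. Let $(\lambda-\A)F=f$ in $H_R$, with $\lambda\notin[-S(R),0]$, and put $I(x)=\int_x^RpS(y)y^{1-p}F(y)\dd y$. Then $F=(f+x^{p-2}I)/(\lambda+S)$ and $(IW_\lambda)'=-v_\lambda f$. These steps are reversible, and we obtain
\begin{align}\label{eq:res}
(\lambda-\A)^{-1}f(x)=\frac{f(x)}{\lambda+S(x)}+u_\lambda(x)\int_x^Rv_\lambda(y)f(y)\dd y.
\end{align}
The right side is bounded on $H_R$ by comparison with \eqref{eq:hardy}. The holomorphic functional calculus now gives, for $f\in\D$,
\begin{align}\label{eq:kernel}
E_zf=e^{-zS}f+\int_0^\infty K_z(\cdot,y)f(y)\dd y,\qquad K_z(x,y):=\frac{\one_{x<y}}{2\pi i}\oint e^{\lambda z}u_\lambda(x)v_\lambda(y)\dd\lambda.
\end{align}
For each $y$, the contour may be any closed curve that winds once around $[-S(y),0]$.

\subsection{An injective transform}
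Let $\Omega=\mathbb C\setminus(-\infty,0]$. Since $S(x)\to\infty$, we have $L_\lambda(1,x)=o(\log x)$ locally uniformly in $\lambda\in\Omega$. By \eqref{eq:L}, the map $\lambda\mapsto u_\lambda$ is holomorphic from $\Omega$ to $H$. For $g\in H$ put
\[
\widehat g(\lambda):=\langle u_\lambda,g\rangle,\qquad\lambda\in\Omega.
\]

\begin{Proposition}\label{prop:inj}
If $\widehat g\equiv0$, then $g=0$.
\end{Proposition}
\begin{proof}
Fix $x>0$. For $\lambda\in\Omega$ the hypothesis gives two expressions for the same function:
\begin{align*}
Z(\lambda)&:=\int_0^x\frac{y^{p-2}g(y)}{\lambda+S(y)}\exp\Big(\int_y^x\frac{pS}{\lambda+S}\frac{\mathrm{d}\xi}\xi\Big)\dd y\\
&\phantom{:}=-\int_x^\infty\frac{y^{p-2}g(y)}{\lambda+S(y)}\exp\Big(-\int_x^y\frac{pS}{\lambda+S}\frac{\mathrm{d}\xi}\xi\Big)\dd y.
\end{align*}
The first is holomorphic off $[-S(x),0]$, and the second is holomorphic off $(-\infty,-S(x)]$. So $Z$ extends holomorphically to $\mathbb C\setminus\{-S(x)\}$.

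Put $\zeta=\lambda+S(x)$. If $\re\zeta<0$ and $\xi\le x$, then $\re(\lambda+S(\xi))<0$ and $|\lambda+S(\xi)|\ge|\zeta|$. The first expression gives $|\zeta Z|\le\int_0^xy^{p-2}|g|\dd y$.

If $\re\zeta>0$, $|\zeta|\le1$ and $\xi\ge x$, then $\re(\lambda+S(\xi))>0$ and $|\lambda+S(\xi)|\ge|\zeta|$. Moreover $\re\big(pS(\xi)/(\lambda+S(\xi))\big)\ge p-\frac12$ for large $\xi$, uniformly in such $\zeta$. The second expression gives $|\zeta Z|\le C_x\int_x^\infty y^{-3/2}|g|\dd y$.

Hence the singularity of $\zeta Z$ is removable. As $\lambda\to\infty$, the first expression shows that $\zeta Z\to P(x):=\int_0^xy^{p-2}g\dd y$. By Liouville's theorem, $\zeta Z\equiv P(x)$.

Take $\lambda=1$ and let $D=1/((1+S)W_1)$, which is bounded, continuous and strictly decreasing. We have shown that $P(x)D(x)=\int_0^xD\dd P$ for all $x$. Integration by parts gives $\int_0^xP\dd D=0$ for all $x$. Since $P$ is continuous, $P\equiv0$, and so $g=0$.
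\end{proof}

\section{Existence of the gradient for slow fragmentation rates}\label{S3}
In this section $S$ is slow and $S(x)/\log x\to\ell\in[0,\infty]$. Slowness is automatic if $\ell<\infty$. With $\theta$ as in \eqref{eq:gamma}, put
\[
\beta:=\frac3{2p}<1,\qquad w_*:=\log\frac\theta{\sin\theta}+i\theta,
\]
\[
\gamma_+:=p(\beta-1-\log\beta),\qquad\gamma_-:=p\Big(1-\beta+\log\frac\theta{\sin\theta}\Big).
\]
Both $\gamma_+$ and $\gamma_-$ are positive. The relation $\theta\cot\theta=\beta$ gives
\begin{align}\label{eq:saddle}
\gamma_++\gamma_-=\gamma_p,\qquad e^{w_*}=\beta+i\theta,\qquad w_*-\gamma_-/p=e^{w_*}-1.
\end{align}
We first show that $E_z$, observed on a bounded size interval, is bounded on $H$ for times $z$ between $-\gamma_-/\ell$ and $\gamma_+/\ell$. The critical time will be the length of this interval, so the negative times are essential.

\subsection{Local boundedness for positive and negative times}
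\begin{Lemma}\label{lem:contour}
If $-\gamma_-<pa<\gamma_+$, there is a simple closed contour around $[-1,0]$ on which
\[
\Theta_a(\zeta):=\re\big[\zeta\big(\log(1+1/\zeta)-a\big)\big]>\beta.
\]
\end{Lemma}
\begin{proof}
Suppose first that $a\ge0$. Take the circle $|\zeta+1|=1+\zeta_0$, where $\zeta_0=\beta/(1-\beta)$. On it, $\re\zeta\le\zeta_0$ and $|\zeta+\sigma|\ge\zeta_0+\sigma$ for $0\le\sigma\le1$. Since $\zeta\log(1+1/\zeta)=1-\int_0^1\sigma(\zeta+\sigma)^{-1}\dd\sigma$, we get
\[
\Theta_a(\zeta)\ge\Theta_a(\zeta_0)=\zeta_0(-\log\beta-a)>\zeta_0(1-\beta)=\beta.
\]

Now let $a_*:=-\gamma_-/p<a<0$. The map $\zeta=1/(e^{-w}-1)$ sends $\{|\im w|<\pi\}\setminus\{0\}$ conformally onto $\mathbb C\setminus[-1,0]$, and in the new variable
\[
\Theta_a=\re\frac{w+a}{1-e^{-w}}.
\]
We need a contour around $w=0$. The quantity $\re(1-e^{-w})^{-1}$ is at least $1/2$ for $\re w\ge0$ and at most $1/2$ for $\re w\le0$. In particular, $\Theta_a>\Theta_{a_*}$ when $\re w\ge0$. We use the following pieces.
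\begin{enumerate}
\item[i)] On $w=s+i\theta$ with $s\ge0$, the number $w-w_*$ is real, and \eqref{eq:saddle} gives
\[
\Theta_{a_*}-\beta=\re\frac{w+a_*-e^{w_*}(1-e^{-w})}{1-e^{-w}}=\big(w-w_*-1+e^{w_*-w}\big)\re\frac1{1-e^{-w}}\ge0.
\]
By conjugation, $\Theta_{a_*}\ge\beta$ also on $w=s-i\theta$.
\item[ii)] On $w=i\eta$ with $0<|\eta|\le\theta$, we have $\Theta_{a_*}=a_*/2+(\eta/2)\cot(\eta/2)$. This decreases in $|\eta|$, so it is at least $\beta$ by i). Letting $\eta\to0$ also gives $1+a_*/2\ge\beta$.
\item[iii)] On the half circle $|w|=\delta$, $\re w\le0$, we have $\Theta_a\ge1+a/2-O(\delta)$. This exceeds $\beta$ for small $\delta$, by ii).
\item[iv)] On the segment $\re w=s_1$, $|\im w|\le\theta$, we have $\Theta_a>\beta$ if $s_1$ is large.
\end{enumerate}
The boundary of the rectangle $[0,s_1]\times[-\theta,\theta]$, indented to the left of $0$ by the half circle, is the required contour.
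\end{proof}

\begin{Proposition}\label{prop:local}
Let $\ell<\infty$, and let $z_0\in\mathbb R$ satisfy $-\gamma_-<\ell z_0<\gamma_+$. There is a complex neighbourhood $V$ of $z_0$ such that, for every $X\ge1$,
\[
\|E_zf\|_{L^2(0,X)}\le C_X\|f\|\qquad(f\in\D,\ z\in V).
\]
\end{Proposition}
\begin{proof}
The operator $E_z$ is bounded on each $H_R$, and $e^{-zS}$ is bounded on $(0,X)$, both locally uniformly in $z$. By \eqref{eq:kernel} and the Cauchy--Schwarz inequality, it suffices to find $\delta>0$ and a bounded neighbourhood $V$ such that
\begin{align}\label{eq:Kdecay}
\|K_z(\cdot,y)\|_{L^2(0,X)}\le C_Xy^{-1/2-\delta}\qquad\text{for $z\in V$ and all large $y$.}
\end{align}

Suppose that $\ell>0$. In \eqref{eq:kernel} take $\lambda=\zeta\ell\log y$, where $\zeta$ runs over the contour of Lemma~\ref{lem:contour} for $a=\ell z_0/p$. For large $y$ we have $|\lambda+S(\xi)|\ge c\log y$ for all $\xi\le y$. Hence $\|u_\lambda\|_{L^2(0,X)}$, $W_\lambda(1)$ and $S(y)/(\lambda+S(y))$ are bounded. Moreover, uniformly on the contour,
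\[
\frac{L_\lambda(1,y)}{\log y}=\int_0^1\frac{p\zeta\dd\sigma}{\zeta+S(y^\sigma)/(\ell\log y)}\longrightarrow p\zeta\log(1+1/\zeta).
\]
By \eqref{eq:L},
\[
|e^{\lambda z}v_\lambda(y)|\le y^{\,1-p\Theta_a(\zeta)+C|z-z_0|+o(1)}.
\]
Since $p\min\Theta_a>3/2$ and the contour has length $O(\log y)$, estimate \eqref{eq:Kdecay} follows.

If $\ell=0$, use the circle $|\lambda|=\delta'\log y$, where $\delta'(|z_0|+1)<p-3/2$. On it, $|W_\lambda(y)|=y^{o(1)}$, and so $|e^{\lambda z}v_\lambda(y)|\le y^{1-p+\delta'|z|+o(1)}$. This again gives \eqref{eq:Kdecay}.
\end{proof}

\subsection{Growth of the transform}
Let $\zeta_*:=e^{w_*}/(1-e^{w_*})$ and $\vartheta_*:=\arg\zeta_*$. The real and imaginary parts of $|1-e^{w_*}|^2\zeta_*$ are $\beta-|e^{w_*}|^2<0$ and $\theta>0$. Thus $\pi/2<\vartheta_*<\pi$.

\begin{Lemma}\label{lem:growth}
Let $0<\ell\le\infty$. Then $\|u_\lambda\|\le Ce^{C|\lambda|}$ for $|\lambda|\ge1$ and $|\arg\lambda|\le\vartheta_*$. Furthermore, as $\varrho\to\infty$,
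\[
\log\|u_\varrho\|\le\Big(\frac{\gamma_+}\ell+o(1)\Big)\varrho,\qquad\log\|u_{\varrho e^{\pm i\vartheta_*}}\|\le\Big(\frac{\gamma_-}\ell|\cos\vartheta_*|+o(1)\Big)\varrho.
\]
\end{Lemma}
\begin{proof}
Let $\lambda=\varrho e^{i\vartheta}$ with $\varrho\ge1$ and $|\vartheta|\le\vartheta_*$. Then $|\lambda+S|\ge c(\varrho+S)$. So $W_\lambda^{\pm1}$ is uniformly bounded on $(0,1]$, and $\|u_\lambda\|_{L^2(0,1)}\le C$. The substitution $x=e^{\varrho s}$ and \eqref{eq:L} give
\[
\|u_\lambda\|^2_{L^2(1,\infty)}\le C\varrho\int_0^\infty e^{2\varrho I(s)}\dd s,\qquad I(s):=p\int_0^s\Big(\re\frac{e^{i\vartheta}}{e^{i\vartheta}+S(e^{\varrho\sigma})/\varrho}-\beta\Big)\dd\sigma.
\]
The integrand of $I$ is uniformly bounded, and $S(e^{\varrho\sigma})/\varrho\to\ell\sigma$ for each $\sigma>0$. By monotonicity of $S$, there is $s_0$ such that $I'(s)\le-1$ for $s\ge s_0$ and all large $\varrho$, uniformly in $\vartheta$. This proves the first assertion. Dominated convergence on $[0,s_0]$ gives
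\[
\limsup_{\varrho\to\infty}\frac{\log\|u_\lambda\|}\varrho\le\frac{\Lambda(\vartheta)}\ell,\qquad\Lambda(\vartheta):=p\sup_{s\ge0}\int_0^s\Big(\re\frac{e^{i\vartheta}}{e^{i\vartheta}+\sigma}-\beta\Big)\dd\sigma.
\]
The last integrand has the sign of $1+\sigma\cos\vartheta-\beta|e^{i\vartheta}+\sigma|^2$. This concave quadratic is positive at $0$, so the supremum is attained at its unique positive zero.

For $\vartheta=0$ the zero is $1/\beta-1$, which gives $\Lambda(0)=\gamma_+$. For $\vartheta=\vartheta_*$ it is $1/|\zeta_*|$, because $\zeta_*/(\zeta_*+1)=e^{w_*}$ has real part $\beta$. By \eqref{eq:saddle}, $\zeta_*(w_*-\gamma_-/p)=-e^{w_*}$. Therefore
\[
\Lambda(\pm\vartheta_*)=\frac p{|\zeta_*|}\big(-\re(\zeta_*w_*)-\beta\big)=-\gamma_-\frac{\re\zeta_*}{|\zeta_*|}=\gamma_-|\cos\vartheta_*|.\qedhere
\]
\end{proof}

\subsection{The critical time}
\begin{Theorem}[Slow rates]\label{th:slow}
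Assume $A_1$ and $A_2$. Suppose that $S$ is slow and that $S(x)/\log x\to\ell\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\ell T<\gamma_p$, then $\N_T=\K_T=\{0\}$. Thus $E_T$ is closable and its closure is injective.
\item[(b)] If $\ell T>\gamma_p$, then $\G_T=\{0\}$. Thus the graph of $E_T$ is dense in $H\times H$.
\end{enumerate}
\end{Theorem}
Part (b) says that a nonzero adjoint solution cannot be square integrable at two times $T$ apart. As in Hardy's uncertainty principle \cite{Hardy}, the two conditions will be combined through the Phragm\'en--Lindel\"of principle.

\begin{proof}
(a) Let $\mathcal I=\{z\in\mathbb R:-\gamma_-<\ell z<\gamma_+\}$, and fix $X\ge1$. By Proposition~\ref{prop:local}, the maps $\one_{(0,X)}E_z$ extend to bounded operators $\bar E_z:H\to H_X$ for $z$ in a complex neighbourhood of $\mathcal I$. For each $f\in H$, the function $z\mapsto\bar E_zf$ is a locally uniform limit of entire functions, and hence is holomorphic. Also $\bar E_0f=f\one_{(0,X)}$.

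The interval $\mathcal I$ has length greater than $T$. So there is an open interval of values $z$ such that both $z$ and $z+T$ lie in $\mathcal I$. For these $z$, passing to the limit in $E_zE_T=E_{z+T}$ gives
\[
\bar E_zh=\bar E_{z+T}f\qquad\text{whenever }(f,h)\in\C_T.
\]
If $f=0$, then $\bar E_zh=0$ on all of $\mathcal I$ by analyticity. Taking $z=0$ shows that $h=0$ on $(0,X)$. In the same way, $h=0$ implies $f=0$ on $(0,X)$. Since $X$ is arbitrary, (a) follows.

(b) Let $g\in\G_T$ and $g_T=E_T^*g$. For $\lambda\in\Omega$, and with $c$ as in Lemma~\ref{lem:apriori}, put
\[
\Psi=\int_0^Te^{-\lambda t}E_t^*g\dd t,\qquad\tilde c(y)=\int_0^Te^{-\lambda t}c(t,y)\dd t.
\]
Then $\tilde c\,'=y^{p-2}\Psi$, and the adjoint equation gives $(\lambda+S)\Psi=pSy^{1-p}\tilde c+g-e^{-\lambda T}g_T$. Hence $(\tilde c/W_\lambda)'=u_\lambda(g-e^{-\lambda T}g_T)$. Since $\tilde c(0)=0$,
\[
\widehat g(\lambda)-e^{-\lambda T}\widehat{g_T}(\lambda)=\lim_{R\to\infty}\frac{\tilde c(R)}{W_\lambda(R)}.
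\]
By \eqref{eq:apriori} and \eqref{eq:L}, the quotient is $O(e^{\re L_\lambda(1,R)})$. If $\re\lambda<0$, then $\re L_\lambda(1,R)\to-\infty$, because $S\cdot\re(\lambda/(\lambda+S))\to\re\lambda$ and $S$ is slow. The limit is then zero, and analytic continuation gives
\[
\widehat{g_T}(\lambda)=e^{\lambda T}\widehat g(\lambda)\qquad(\lambda\in\Omega).
\]

Since $\ell T>\gamma_++\gamma_-$, we can choose $t$ with $\gamma_-/\ell<t<T-\gamma_+/\ell$. Set
\[
G(\lambda):=e^{\lambda t}\widehat g(\lambda)=e^{-\lambda(T-t)}\widehat{g_T}(\lambda).
\]
By Lemma~\ref{lem:growth}, $G$ has exponential type in $\{|\lambda|\ge1,\ |\arg\lambda|\le\vartheta_*\}$. The first expression shows that $G$ decays exponentially on the rays $\arg\lambda=\pm\vartheta_*$. The second shows that it decays exponentially on the positive axis.

For small $\delta>0$, the function $G(\lambda)\exp(\delta\lambda e^{-i\vartheta_*/2})$ is therefore bounded on the boundary of $\{|\lambda|>1,\ 0<\arg\lambda<\vartheta_*\}$. This region has opening less than $\pi$, so the function is bounded in it by the Phragm\'en--Lindel\"of principle. The conjugate region is treated in the same way. We conclude that $|G(\lambda)|\le Ce^{-\delta\cos(\vartheta_*/2)|\lambda|}$ for $\re\lambda\ge1$.

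A bounded holomorphic function in a closed half-plane that decays exponentially on the boundary line vanishes identically \cite[\S5.8]{Titch}. Thus $\widehat g\equiv0$, and $g=0$ by Proposition~\ref{prop:inj}. Density of the graph follows from \eqref{eq:dual}.
\end{proof}

\section{Existence of minimizers for fast fragmentation rates}\label{S4}
In this section $S$ is fast. Then $L_\lambda(x,\infty)$ is finite, and we may define
\[
\kappa_\lambda:=pW_\lambda(1)e^{-L_\lambda(1,\infty)},\qquad U_\lambda(x):=\kappa_\lambda u_\lambda(x)=\frac{p\,e^{-L_\lambda(x,\infty)}}{x^2(\lambda+S(x))},\qquad Q_\lambda(y):=\frac{S(y)e^{L_\lambda(y,\infty)}}{\lambda+S(y)}.
\]
By \eqref{eq:L}, $v_\lambda(y)=\kappa_\lambda yQ_\lambda(y)$. Also $Q_\lambda(y)\to1$ as $y\to\infty$.

Let $\Sigma=\{|\lambda|\ge1,\ |\arg\lambda|\le3\pi/4\}$, and let $\Gamma$ be its boundary, oriented upwards. On $\Sigma$ we have $|\lambda+S|\ge c(|\lambda|+S)$. In addition, $\re(\lambda/(\lambda+S))\ge0$ wherever $S\le|\lambda|$. Hence, uniformly for $1\le x\le y\le\infty$,
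\[
-\re L_\lambda(x,y)\le C|\lambda|\int_{\{\xi\ge1,\ S(\xi)>|\lambda|\}}\frac{\mathrm{d}\xi}{\xi S(\xi)}=o(|\lambda|).
\]
For $x<1$ we have $e^{-L_\lambda(x,1)}=x^pW_\lambda(1)/W_\lambda(x)=O(x^p)$. It follows that, for every $\delta>0$, all $\lambda\in\Sigma$, $x>0$ and $y\ge1$,
\begin{align}\label{eq:U}
|U_\lambda(x)|\big(1+|Q_\lambda(y)|\one_{x<y}\big)\le C_\delta e^{\delta|\lambda|}\rho(x),\qquad\rho(x):=\frac{\min(x^{p-2},x^{-2})}{1+S(x)}\in H.
\end{align}

We also need a bound for real $\lambda$. Fix $N$ so large that $p':=pN/(N+1)>3/2$. If $\lambda=NS(y)$, then $p\lambda/(\lambda+S(\xi))\ge p'$ for $\xi\le y$. Therefore
\begin{align}\label{eq:Ureal}
0<\lambda U_\lambda(x)\le px^{-2}\min\big(1,(x/y)^{p'}\big)\qquad\text{for }\lambda=NS(y).
\end{align}
In particular, $\lambda U_\lambda\to0$ in $H$ as $\lambda\to+\infty$.

\subsection{The solution that starts from infinite size}
For $t$ in the sector $\Delta=\{t\ne0:|\arg t|<\pi/4\}$ define
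\[
\Phi_t:=\frac1{2\pi i}\int_\Gamma e^{\lambda t}U_\lambda\dd\lambda.
\]
By \eqref{eq:U}, $\Phi$ is a holomorphic $H$-valued function. For $t\in\Delta$ the contour in \eqref{eq:kernel} can be deformed to $\Gamma$, since $u_\lambda(x)v_\lambda(y)=O(|\lambda|^{-2})$ for fixed $x$ and $y$. By \eqref{eq:U} and dominated convergence, locally uniformly in $t\in\Delta$,
\begin{align}\label{eq:Klim}
\sup_{y\ge1}\|K_t(\cdot,y)/y\|<\infty,\qquad K_t(\cdot,y)/y\to\Phi_t\ \text{ in $H$ as }y\to\infty.
\end{align}
Fix continuous functions $\psi_n\ge0$ supported in $(n,n+1)$, with $\int x\psi_n\dd x=1$ and $\sup\psi_n=O(1/n)$. Then $\psi_n\to0$ in $H$, while $E_t\psi_n\to\Phi_t$ locally uniformly on $\Delta$. In particular, $\Phi_t\ge0$ for $t>0$.

We have $\|E_t\psi_n\|\le Ce^t$ for all $t>0$. This follows from \eqref{eq:apriori} for $t\le1$, and from the integral over $\Gamma$ for $t\ge1$. Also $(\lambda-\A)^{-1}\psi_n\to U_\lambda$ by \eqref{eq:res}. Dominated convergence gives
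\begin{align}\label{eq:lap}
\|\Phi_t\|\le Ce^t,\qquad\int_0^\infty e^{-\lambda t}\Phi_t\dd t=U_\lambda\quad(\lambda>1).
\end{align}

Let $\mathcal F$ be the space of functions $F:\Delta\to H$ that are locally uniform limits of functions $t\mapsto E_tf_n$ with $f_n\in\D$. It contains $\Phi$. By \eqref{eq:Klim}, it also contains a holomorphic extension of $t\mapsto E_tf$ for every $f\in Y$. Replacing $f_n$ by $\A f_n$ shows that $\mathcal F$ is closed under differentiation.

\begin{Lemma}\label{lem:rigid}
\begin{enumerate}
\item[(a)] If $F\in\mathcal F$ and $F(T)=0$, then $F\equiv0$.
\item[(b)] The functions $\partial_t^k\Phi_T$, $k\ge0$, are linearly independent and span a dense subspace of $H$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Let $h_n=E_Tf_n$. Then $h_n\to0$ and $\A h_n\to F'(T)$ in $H$. For suitable constants $c_n$,
\[
\A h_n(x)=-S(x)h_n(x)+px^{p-2}\int_x^1S(y)y^{1-p}h_n(y)\dd y+c_nx^{p-2}.
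\]
The first two terms tend to zero in $L^2$ on compact subsets of $(0,\infty)$. So $F'(T)$ is a multiple of $x^{p-2}$. Since $x^{p-2}\notin H$, we get $F'(T)=0$. By induction, all derivatives of $F$ vanish at $T$.

(b) If $g$ is orthogonal to all $\partial_t^k\Phi_T$, then $\langle\Phi_t,g\rangle\equiv0$. By \eqref{eq:lap}, $\widehat g\equiv0$, and so $g=0$ by Proposition~\ref{prop:inj}. This proves density. If a nontrivial finite combination of the $\partial_t^k\Phi$ vanished at $T$, it would vanish identically by (a). Then all $\partial_t^k\Phi_T$ would lie in a finite-dimensional space, contradicting density.
\end{proof}

\subsection{The free states}
\begin{Proposition}\label{prop:order}
If $g\in\G_T$, then $\langle\partial_t^k\Phi_T,g\rangle=0$ for every integer $k$ with $0\le k<d$.
\end{Proposition}
\begin{proof}
Let $g_T=E_T^*g\in H$ and $\chi(t)=\langle\Phi_{T+t},g\rangle$. Letting $n\to\infty$ in $\langle E_{T+t}\psi_n,g\rangle=\langle E_t\psi_n,g_T\rangle$ shows that $\chi(t)=\langle\Phi_t,g_T\rangle$ for $t>0$.

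Suppose that $\chi$ has a zero of finite order $k\ge0$ at $t=0$. By \eqref{eq:lap},
\[
\langle U_\lambda,g_T\rangle=\int_0^\infty e^{-\lambda t}\chi(t)\dd t\sim\chi^{(k)}(0)\lambda^{-k-1}\qquad(\lambda\to+\infty).
\]
Taking $\lambda=NS(y)$ and using \eqref{eq:Ureal}, we find that, for large $y$,
\[
yS(y)^{-k}\le C\int_0^\infty\sigma^{-2}\min(1,\sigma^{p'})\,|g_T(\sigma y)|\dd\sigma.
\]
By Minkowski's inequality, the $L^2(\mathrm{d}y)$ norm of the right side is at most
\[
C\|g_T\|\int_0^\infty\sigma^{-5/2}\min(1,\sigma^{p'})\dd\sigma<\infty.
\]
So $yS^{-j}\in L^2(1,\infty)$ for all $j\ge k$, which means that $k\ge d$.
\end{proof}

\begin{Lemma}\label{lem:decomp}
Let $d<\infty$. There are linear functionals $\mu_0,\dots,\mu_{d-1}$ on $\D$, bounded on each $H_R$, and operators $B_t$ on $H$, bounded locally uniformly in $t\in\Delta$, such that
\begin{align}\label{eq:decomp}
E_tf=B_tf+\sum_{k<d}\mu_k(f)\,\partial_t^k\Phi_t\qquad(f\in\D).
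\end{align}
If $f\in\D$ vanishes on $(0,1)$, then also
\begin{align}\label{eq:vbound}
|\langle v_\lambda,f\rangle|\le C|\lambda|^d\Big(\|f\|+\sum_{k<d}|\mu_k(f)|\Big)\qquad(\re\lambda\ge1).
\end{align}
\end{Lemma}
\begin{proof}
For $y\ge1$ put
\[
\omega(y):=\frac1{S(y)}+\int_y^\infty\frac{\mathrm{d}\xi}{\xi S(\xi)}=\frac1{S(y)}+\int_1^\infty\frac{\mathrm{d}\sigma}{\sigma S(\sigma y)}.
\]
By the definition of $d$, the function $y^{1/d}/S(y)$ belongs to $L^{2d}(1,\infty)$. The norm of $y^{1/d}/S(\sigma y)$ in this space is at most $C\sigma^{-3/(2d)}$. Minkowski's inequality therefore gives
\begin{align}\label{eq:omega}
y\,\omega(y)^d\in L^2(1,\infty).
\end{align}

On the disc $|\lambda|\le1/(2\omega(y))$, the formula defining $Q_\lambda(y)$ is holomorphic in $\lambda$ and bounded by $2e^p$. Its Taylor coefficients $q_k(y)$ thus satisfy $|q_k|\le2e^p(2\omega)^k$. Put $\widetilde Q_\lambda=Q_\lambda-\sum_{k<d}q_k\lambda^k$. We sum the tail of the series when $|\lambda|\omega\le1/4$, and estimate each term separately otherwise. This gives
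\begin{align}\label{eq:rem}
|\widetilde Q_\lambda(y)|\le C\big(|\lambda|\omega(y)\big)^d\big(1+|Q_\lambda(y)|\big)\qquad(\lambda\in\Sigma,\ y\ge1).
\end{align}

Define $\mu_k(f)=\int_1^\infty yq_k(y)f(y)\dd y$, and consider for $y\ge1$ the kernel
\[
K_t(x,y)-y\sum_{k<d}q_k(y)\,\partial_t^k\Phi_t(x).
\]
For $x<y$ it equals $\frac y{2\pi i}\int_\Gamma e^{\lambda t}U_\lambda(x)\widetilde Q_\lambda(y)\dd\lambda$. By \eqref{eq:U} and \eqref{eq:rem}, its modulus is at most $Cy\omega(y)^d\rho(x)$, which is square integrable by \eqref{eq:omega}. For $x>y$ we have $K_t=0$, and its modulus is at most $Cy\rho(x)$. Here
\[
\iint_{1<y<x}y^2\rho(x)^2\dd y\dd x\le\int_1^\infty\frac{\mathrm{d}x}{xS(x)^2}<\infty.
\]
So this kernel is Hilbert--Schmidt, locally uniformly in $t$. The remaining parts of $E_t$ are multiplication by $e^{-tS}$ on $(1,\infty)$ and the restriction of $E_t$ to $H_1$. Both are bounded, which proves \eqref{eq:decomp}.

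If $\re\lambda\ge1$, then $\re L_\lambda(1,y)\ge0$ for $1\le y\le\infty$. Hence $|\kappa_\lambda|+|\kappa_\lambda Q_\lambda(y)|\le C$. Now write
\[
\langle v_\lambda,f\rangle=\kappa_\lambda\sum_{k<d}\mu_k(f)\lambda^k+\int_1^\infty y\,\kappa_\lambda\widetilde Q_\lambda(y)f(y)\dd y.
\]
Estimate \eqref{eq:vbound} follows from \eqref{eq:omega} and \eqref{eq:rem}.
\end{proof}

\begin{Theorem}[Fast rates]\label{th:fast}
Assume $A_1$ and $A_2$, let $S$ be fast, and let $T>0$.
\begin{enumerate}
\item[(a)] If $d=\infty$, then $\G_T=\{0\}$. Thus the graph of $E_T$ is dense in $H\times H$.
\item[(b)] If $d<\infty$, then $\Phi_T,\partial_t\Phi_T,\dots,\partial_t^{d-1}\Phi_T$ is a basis of $\N_T$, and $\K_T=\{0\}$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Part (a) follows from Proposition~\ref{prop:order}, Lemma~\ref{lem:rigid}(b) and \eqref{eq:dual}.

Let $d<\infty$. The listed functions belong to $\N_T$ by Proposition~\ref{prop:order} and \eqref{eq:dual}. They are independent by Lemma~\ref{lem:rigid}(b), and they span $\N_T$ by \eqref{eq:decomp}.

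It remains to prove that $\K_T=\{0\}$. Let $f_n\in\D$ satisfy $f_n\to f$ and $E_Tf_n\to0$. By \eqref{eq:decomp} and linear independence, each sequence $\mu_k(f_n)$ converges. So $E_tf_n$ converges locally uniformly on $\Delta$. By Lemma~\ref{lem:rigid}(a),
\begin{align}\label{eq:allt}
E_tf_n\to0\qquad\text{for every }t>0.
\end{align}
To let $t$ tend to $0$, we use test functions that respond slowly to particles of large size. Define
\[
\mathcal V\eta(x)=S(x)\eta(x)+\int_0^xpS(\xi)\eta(\xi)\frac{\mathrm{d}\xi}\xi,\qquad e_j(x)=x^{p-2}(\mathcal V^j1)(x).
\]
The operator $\mathcal V$ is bounded on $L^\infty(0,X)$ for each $X$. A direct computation gives $(\lambda+\mathcal V)(x^{2-p}u_\lambda)=1$. Hence $u_\lambda=\sum_{j\ge0}(-1)^je_j\lambda^{-j-1}$ in $H_X$ for large $|\lambda|$.

Let $X\ge1$, and let $g\in H_X$ satisfy $\langle e_j,g\rangle=0$ for $0\le j\le d$. Then $|\widehat g(\lambda)|\le C|\lambda|^{-d-2}$ for $\re\lambda\ge1$. Put $f_n^+=f_n\one_{(X,\infty)}$. The numbers $\|f_n^+\|$ and $\mu_k(f_n^+)$ are bounded. By \eqref{eq:res} and \eqref{eq:vbound},
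\[
\big|\langle(\lambda-\A)^{-1}f_n^+,g\rangle\big|=\big|\widehat g(\lambda)\langle v_\lambda,f_n^+\rangle\big|\le C|\lambda|^{-2}\qquad(\re\lambda\ge1),
\]
uniformly in $n$. Laplace inversion along $\re\lambda=1/t$ gives $|\langle E_tf_n^+,g\rangle|\le Ct$ for $0<t<1$. Together with \eqref{eq:allt}, this yields $|\langle E_t(f\one_{(0,X)}),g\rangle|\le Ct$. Letting $t\downarrow0$, we obtain $\langle f,g\rangle=0$.

The functional $\langle f,\cdot\rangle$ on $\D$ therefore vanishes on the common kernel of $\langle e_0,\cdot\rangle,\dots,\langle e_d,\cdot\rangle$. So $f$ is a linear combination of $e_0,\dots,e_d$. Now $e_{j+1}\ge Se_j>0$ and $S(x)\to\infty$. In a nontrivial combination the last nonzero term thus dominates at infinity, and $|f(x)|\ge cx^{p-2}$ for large $x$. This is impossible for $f\in H$. Hence $f=0$.
\end{proof}

\subsection{The constrained problem}
Under the constraint $0\le f_0\le M$, only the nonnegative multiples of $\Phi_T$ survive among the free states.

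\begin{Theorem}[Relaxation of the design problem]\label{th:relax}
Assume $A_1$ and $A_2$, let $S$ be fast, and let $T,M>0$ and $r\ge1$. The closure of $E_T(\Uad)$ in $H$ is
\begin{align}\label{eq:closure}
\{E_Tf+m\Phi_T:\ f\in Y,\ 0\le f\le M,\ m\ge0\},
\end{align}
and each element of this set determines $f$ and $m$. For every $f^*\in H$, exactly one such pair $(f,m)$ minimizes $\|E_Tf+m\Phi_T-f^*\|$. The cost $J$ has a minimizer in $\Uad$ if and only if this pair satisfies $m=0$ and $f\in\Uad$.

In particular, if $f^*=E_Tf_0+m\Phi_T$ with $f_0\in\Uad$ and $m>0$, then $\inf_{\Uad}J=0$ and the infimum is not attained.
\end{Theorem}
\begin{proof}
\emph{Uniqueness of the representation.} Suppose that $E_Tf=m\Phi_T$, with $f\in Y$ and $m\in\mathbb R$. Lemma~\ref{lem:rigid}(a) gives $E_tf=m\Phi_t$ for all $t>0$. By \eqref{eq:lap} and \eqref{eq:Ureal},
\[
f=\lim_{\lambda\to\infty}\lambda\int_0^\infty e^{-\lambda t}E_tf\dd t=\lim_{\lambda\to\infty}m\lambda U_\lambda=0.
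\]
Since $\Phi_T\neq0$ by Lemma~\ref{lem:rigid}(b), also $m=0$.

\emph{The set \eqref{eq:closure} lies in the closure.} Given $(f,m)$, choose continuous functions $f_n$ supported in $(0,n)$, with $0\le f_n\le M$ and $f_n\to f$ in $Y$. For large $n$ we have $f_n+m\psi_n\in\Uad$, and $E_T(f_n+m\psi_n)\to E_Tf+m\Phi_T$.

\emph{The converse inclusion.} Let $f_n\in\Uad$ and $E_Tf_n\to h$. By \eqref{eq:Klim} and positivity, there is $y_0$ such that
\[
\langle E_Tf_n,\Phi_T\rangle\ge\tfrac12\|\Phi_T\|^2\int_{y_0}^\infty yf_n(y)\dd y.
\]
Since $f_n\le M$, the masses $\int yf_n\dd y$ are bounded, and $\|f_n\one_{(X,\infty)}\|^2\le C/X$. Along a subsequence, the masses converge and $f_n\rightharpoonup f$ in $H$. Then $0\le f\le M$, $f\in Y$, and the limit of the masses is $\int yf\dd y+m$ for some $m\ge0$.

For fixed $X$ we have $E_T(f_n\one_{(0,X)})\rightharpoonup E_T(f\one_{(0,X)})$. By \eqref{eq:Klim},
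\[
\sup_n\Big\|E_T(f_n\one_{(X,\infty)})-\Phi_T\int_X^\infty yf_n(y)\dd y\Big\|\to0\qquad(X\to\infty).
\]
Letting first $n\to\infty$ and then $X\to\infty$ gives $h=E_Tf+m\Phi_T$.

The set \eqref{eq:closure} is therefore closed and convex, so it has a unique point nearest to $f^*$. The remaining assertions follow from the uniqueness of the representation.
\end{proof}
The approximations in this proof are continuous. The theorem thus remains true if the elements of $\Uad$ are required to be continuous. The sequence $\psi_n$ also shows where the argument for \cite[Theorem 3.1]{Das} fails: convergence of admissible data in $L^2$, even in norm, does not imply convergence of the final states to the state of the limit.

\section{Consequences for the gradient descent method}\label{S5}
For $R\ge1$, let $\T_R:H_R\to H$ be the restriction of $E_T$. Its adjoint is $\T_R^*g=\one_{(0,R)}E_T^*g$. Given an initial guess $f^{\mathrm{in}}\in Y$, the iteration of \cite{Das} on $(0,R)$, with the forward and adjoint equations solved exactly, is
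\begin{align}\label{eq:iter}
f^{k+1}=f^k-\varepsilon\T_R^*(\T_Rf^k-f^*),\qquad f^0=f^{\mathrm{in}}\one_{(0,R)}.
\end{align}
This is Landweber's iteration, and we use its standard spectral description \cite{EHN}. With $\pi_k(\xi)=(1-(1-\varepsilon\xi)^k)/\xi$ and $g_R=f^*-\T_Rf^0$, we have
\begin{align}\label{eq:filter}
f^k-f^0=\pi_k(\T_R^*\T_R)\T_R^*g_R,\qquad f^*-\T_Rf^k=(I-\varepsilon\T_R\T_R^*)^kg_R.
\end{align}
For $0\le\varepsilon\xi\le1$ and $k\ge1$,
\begin{align}\label{eq:filterb}
0\le\xi\pi_k(\xi)\le1,\qquad\sqrt\xi\,\pi_k(\xi)\le(k\varepsilon)^{1/2},\qquad\sqrt\xi\,(1-\varepsilon\xi)^k\le(k\varepsilon)^{-1/2}.
\end{align}

\begin{Theorem}[Success and failure of the iteration]\label{th:grad}
Assume $A_1$ and $A_2$. For each $R\ge1$ choose a step $0<\varepsilon\le\|\T_R\|^{-2}$. For $s>0$, let $f_{R,s}$ be the iterate \eqref{eq:iter} with index $k=\lceil s/\varepsilon\rceil$.
\begin{enumerate}
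\item[(a)] Under the hypotheses of Theorem~\ref{th:slow}(b) or Theorem~\ref{th:fast}(a), for every target $f^*\in H$, every guess $f^{\mathrm{in}}\in Y$ and every $s>0$,
\[
\lim_{R\to\infty}J(f_{R,s})=0\qquad\text{and}\qquad\lim_{R\to\infty}\|f_{R,s}-f^{\mathrm{in}}\|=0.
\]
\item[(b)] Under the hypotheses of Theorem~\ref{th:slow}(a) or Theorem~\ref{th:fast}(b), if $f^*=E_Tf^\dagger$ with $f^\dagger\in Y$, then for every guess $f^{\mathrm{in}}\in Y$,
\[
\lim_{s\to\infty}\limsup_{R\to\infty}\|f_{R,s}-f^\dagger\|=0.
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
We have $s\le k\varepsilon\le s+\|\T_1\|^{-2}$. Let $\delta>0$.

(a) Since the graph is dense, there is $w\in\D$ with $\|w\|<\delta$ and $\|f^*-E_Tf^{\mathrm{in}}-E_Tw\|<\delta$. For large $R$, therefore, $w\in H_R$ and $\|g_R-\T_Rw\|<\delta$. By \eqref{eq:filter} and \eqref{eq:filterb},
\[
\|f^k-f^0\|\le\delta\big(1+(k\varepsilon)^{1/2}\big),\qquad\|f^*-\T_Rf^k\|\le\delta\big(1+(k\varepsilon)^{-1/2}\big).
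\]
Since $\delta$ is arbitrary and $f^0\to f^{\mathrm{in}}$, this proves (a).

(b) Put $f_R^\dagger=f^\dagger\one_{(0,R)}$. Then \eqref{eq:filter} gives
\[
f^k-f_R^\dagger=(I-\varepsilon\T_R^*\T_R)^k(f^0-f_R^\dagger)+\pi_k(\T_R^*\T_R)\T_R^*(f^*-\T_Rf_R^\dagger).
\]
For fixed $s$, the second term tends to zero as $R\to\infty$, by \eqref{eq:apriori} and \eqref{eq:filterb}. Since $\K_T=\{0\}$, relation \eqref{eq:dual} provides $g\in\G_T$ with $\|f^{\mathrm{in}}-f^\dagger-E_T^*g\|<\delta$. Then $\|f^0-f_R^\dagger-\T_R^*g\|<\delta$ for all $R$. So the first term has norm at most $\delta+\|g\|s^{-1/2}$, which proves (b).
\end{proof}

In case (a), an arbitrarily accurate fit of the target is obtained next to every guess. In case (b) the method is consistent, but for fast rates it is necessarily slow.

\begin{Proposition}[Lower bound on the number of iterations]\label{prop:lower}
Assume $A_1$ and $A_2$, and let $S$ be fast. Then
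\[
\|\T_R\|^2\ge\big(\tfrac13\|\Phi_T\|^2+o(1)\big)R^3\qquad(R\to\infty).
\]
For every step in the stability range $0<\varepsilon\le2\|\T_R\|^{-2}$, every $R\ge1$ and every $k$,
\[
\|f^k-f^0\|^2\le CkR^{-3}J(f^0),\qquad C=C(p,S,T).
\]
\end{Proposition}
\begin{proof}
The function $w_R(y)=y\one_{(0,R)}(y)$ has mass $R^3/3$ and squared norm $R^3/3$. By \eqref{eq:kernel} and \eqref{eq:Klim}, $3R^{-3}E_Tw_R\to\Phi_T$. This gives the first estimate. For $0\le\varepsilon\xi\le2$ we have $|\pi_k|\le k\varepsilon$ and $|\xi\pi_k|\le2$. Hence $\|f^k-f^0\|^2\le2k\varepsilon\|g_R\|^2=4k\varepsilon J(f^0)$, and the second estimate follows.
\end{proof}

A change of norm restores the gradient. By \eqref{eq:apriori} and the Cauchy--Schwarz inequality, $E_T$ is bounded from $L^2((1+x)^\nu\mathrm{d}x)$ to $H$ whenever $\nu>3$. In that space the gradient $(1+x)^{-\nu}\varphi(x,0)$ always exists, and a stable step can be chosen independently of $R$. For fast rates, $\nu=3$ is not enough. Indeed, the functions $y^{-2}\one_{(R,R^2)}/\log R$ tend to zero in that weighted space, while their images tend to $\Phi_T$.

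\section{Test cases}\label{S6}
We now take $b(x,y)=2/y$, that is, $p=2$. All the rates below satisfy the hypotheses of \cite{Das} for a suitable $r$. For $S(x)=x^\alpha$ with $\alpha>0$, one finds $U_\lambda(x)=2(\lambda+x^\alpha)^{-1-2/\alpha}$. Thus
\[
\Phi_t(x)=\frac{\alpha\,t^{2/\alpha}}{\Gamma(2/\alpha)}\,e^{-tx^\alpha},\qquad\dim\N_T=\Big\lfloor\frac3{2\alpha}\Big\rfloor+1,
\]
where $\Gamma$ now denotes Euler's function. This $\Phi$ is the classical self-similar solution of unit mass.

\subsection{Test Case: I (Linear rate)}
For $S(x)=x$, the free states are the linear combinations of $e^{-Tx}$ and $xe^{-Tx}$. The adjoint state $\varphi(\cdot,0)$ can lie in $L^2$ only if the residual is orthogonal to both. The target used in \cite{Das} is $(1+T)^2e^{-(1+T)x}$, which comes from $f_0=e^{-x}$. If $M\ge1$, Theorem~\ref{th:relax} shows that for every $m>0$ the perturbed target
\[
f^*(x)=(1+T)^2e^{-(1+T)x}+me^{-Tx}
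\]
has no optimal design in $\Uad$.

\subsection{Test Case: II (Quadratic rate)}
For $S(x)=x^2$, the free states are the multiples of $e^{-Tx^2}$. The target $f^*=e^{-Tx^2}$ has no optimal design in $\Uad$, whatever the values of $M$ and $r$. In both this case and the previous one, \eqref{eq:iter} recovers $f_0=e^{-x}$ from its exact final state in the sense of Theorem~\ref{th:grad}(b). By Proposition~\ref{prop:lower}, it needs at least a constant multiple of $R^3$ iterations to move a fixed guess by a fixed amount.

\subsection{Test Case: III (Logarithmic rates)}
For $S(x)=\log(1+x)$, the critical time is
\[
\gamma_2=-2\log\cos\theta\approx0.819,\qquad\text{where }\tan\theta=\tfrac43\theta,\quad\theta\approx0.8447.
\]
For $T<\gamma_2$, the iteration recovers the initial datum in the sense of Theorem~\ref{th:grad}(b). For $T>\gamma_2$, which includes the final time $T=2$ used in \cite{Das}, Theorem~\ref{th:grad}(a) applies: in the limit of large $R$, the iteration fits every target and returns its initial guess. The rate $S(x)=\log^2(1+x)$ is fast and has $d=\infty$. For this rate, the same failure occurs at every $T>0$.

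\end{document}
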